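# Minimax wavelet estimation from mixtures with unknown weights under multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mixture of a fixed number of densities is observed under multiplicative censoring. The weights vary between observations and are unknown. They are only assumed to lie in a given set, which is arbitrary. The components belong to a Besov ball with $p\ge2$ and $s>1/p$, vanish at the origin and have anchor intervals. We show that the minimax mean integrated squared error is governed by one number $N$, which measures how well each weight vector can be predicted from the other observations. Up to constants and an arbitrarily small enlargement of the class of densities, this error lies between $(1+N)^{-2s/(2s+3)}$ and $N^{-2s/(2s+3)}+(\ln n)/N$. We deduce a sharp entropy threshold. Below it, every set of weights with a given nondegenerate limiting profile allows the known-weight rate. Above it, some sets allow no consistent estimator. We also compute $N$ for grouped and for slowly varying weights, and extend the bounds, in probability, to arbitrarily dependent labels. Our estimator is not computationally efficient.

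**AMS 2000 subject classifications:** Primary 62G07, 62C20; secondary 62G20.

**Keywords and phrases:** Density estimation, mixture, unknown weights, multiplicative censoring, Besov balls, wavelets.

## 1. Introduction

Let $I_1,\dots,I_n$ be independent labels in $\{1,\dots,m\}$, and set $w_d(i)=\mathbb P(I_i=d)$. Given the labels, $X_1,\dots,X_n$ are independent and $X_i$ has density $f_{I_i}$. The data are
$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\},$$
where the $U_i$ are uniform on $[0,1]$ and independent of each other and of everything else. The goal is to estimate $f_1,\dots,f_m$.

This model joins the multiplicative censoring of Vardi (1989) to the mixtures with varying concentrations of Maiboroda (1996). It was introduced by Chaubey, Chesneau and Doosti (2015), who think of $I_i$ as the sensor that sent the $i$th reading. For known weights, their linear wavelet estimator attains the rate $(\rho_n/n)^{2s/(2s+3)}$ when $p\ge2$. Here $\rho_n$ is a diagonal entry of the inverse of
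$$\Gamma_n(w)=\frac1n\sum_{i=1}^nw(i)w(i)^\top,\qquad w(i)=(w_1(i),\dots,w_m(i))^\top.$$
They leave open a lower bound, and the case where the distributions of the labels are unknown. We study that case, with upper and lower bounds.

If nothing is known about the weights, the observations may be i.i.d. and the components cannot be recovered. Earlier work, on uncensored data, therefore assumes a particular structure. Hall and Zhou (2003) use repeated measurements, and Henry, Kitamura and Salanié (2014) use a covariate that shifts the weights. Katz-Samuels, Blanchard and Scott (2019) and Fan, Ke and Shi (2026) use groups of observations with common weights. The latter obtain minimax rates under an anchor condition. For Markov labels, minimax rates are given by De Castro, Gassiat and Lacour (2016), Lehéricy (2018) and Abraham, Gassiat and Naulet (2023). These papers also cover situations that we exclude, such as growing $m$ or nearly equal components.

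We ask which information about the weights is enough, and how much it is worth. We assume that the array $w=(w(1),\dots,w(n))$ lies in a known set $\mathcal W$, and impose no condition on $\mathcal W$. The answer is to replace each $w(i)$ in $\Gamma_n$ by its Bayes prediction from the *other* observations, under the least favourable prior on $\mathcal W$. The smallest eigenvalue of the resulting matrix, times $n$, is an effective sample size $N$. Under the assumptions of Section 2 we prove the following.

- The minimax rate is $N^{-2s/(2s+3)}$ once $N\ge(\ln n)^{1+2s/3}$, up to an arbitrarily small enlargement of the class of densities (Theorems 5.1 and 5.2).
- For sets of $e^{nR}$ arrays with a common nondegenerate profile, there is an exact critical value of $R$. At this value the worst case passes from the known-weight rate to inconsistency (Theorem 5.3).
- For Hölder weights with exponent $\alpha\in[1/4,1]$ and $\lambda_{\min}(\Gamma_n)\ge\lambda$, $\lambda$ small, $1+N$ is of order $1+\min(n\lambda,n^2\lambda^{2+1/(2\alpha)})$ (Theorem 5.4).
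- The same quantity gives the rate in probability for any family of joint laws of the labels (Theorem 5.5).

To our knowledge, no such characterization was available for general sets of weights, with or without censoring.

Several ideas come from elsewhere. Leave-one-out predictions serve as instruments in Angrist, Imbens and Krueger (1999). The anchor condition is the separability condition of Donoho and Stodden (2003). We amplify small probabilities with the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013), in the spirit of Liu, van Handel and Verdú (2020). The negative part of Theorem 5.3 uses soft covering (Wyner, 1975; Han and Verdú, 1993). A capacity threshold for a different mixture problem appears in Romanov, Bendory and Ordentlich (2022).

Section 2 states the assumptions and defines $N$. Section 3 recalls the wavelet facts we need. Section 4 constructs the estimator, Section 5 gives the results and Section 6 the proofs.

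## 2. Assumptions

We fix $m\ge2$, $p\in[2,\infty]$, $r\in[1,\infty]$, $s>1/p$, $M>0$ and $\delta\in(0,1/3]$, and take $n\ge2$. We write $\gamma=2s/(2s+3)$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_B$ for the norm of $B^s_{p,r}([0,1])$, and $\mathbb S$ for the probability simplex of $\mathbb R^m$.

**The components.** Let $\mathcal D(M)$ be the set of $m$-tuples $f=(f_1,\dots,f_m)$ of densities on $[0,1]$ such that, for every $d$:

- **(H1)** $\|f_d\|_B\le M$ and $f_d(0)=0$;
- **(H2)** there is an interval of length $\delta$ in $[0,1-\delta]$ on which $f_d\ge1/M$ and all the other components vanish.

The censored version of $f_d$ has density
$$g_d(y)=Gf_d(y)=\int_y^1\frac{f_d(x)}x\,dx .$$
The condition $f_d(0)=0$ amounts to the boundedness of $g_d$, which Chaubey *et al.* (2015) assume for the densities of the observations. The anchor intervals in (H2) are unknown. They remove the ambiguity caused by linearly recombining the components and the weights.

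Let $\mathcal F\subset\mathcal D(M)$ be nonempty. Its *enlargement* $\mathcal F^\varrho$ consists of the $m$-tuples of densities $f'$ for which some $f\in\mathcal F$ satisfies, for every $d$,
$$\|f'_d-f_d\|_B\le\varrho,\qquad f'_d=0\ \text{ on }\ \{f_d=0\}\cap[0,1-\delta].$$
If $M'>M$, then $\mathcal D(M)^\varrho\subset\mathcal D(M')$ for small $\varrho$. We always take $\varrho>0$ so small that this holds with $M'=2M$.

Unless stated otherwise, the positive constants $c,C$ depend only on $m,s,p,r,M,\delta,\varrho$ and the wavelet basis. They do not depend on $n$, $\mathcal F$ or $\mathcal W$.

**The weights and the risk.** Let $\mathcal W$ be any nonempty subset of $\mathbb S^n$. For $u\in\mathbb S$ put $g_u=\sum_du_dg_d$. Under $\mathbb P_{f,w}$, the $Y_i$ are independent with densities $g_{w(i)}$. We set
$$\mathcal L(\hat f,f)=\min_\varsigma\sum_{\nu=1}^m\|\hat f_\nu-f_{\varsigma(\nu)}\|_2^2,\qquad \mathcal R(\mathcal F,\mathcal W)=\inf_{\hat f}\sup_{f\in\mathcal F,\,w\in\mathcal W}\mathbb E_{f,w}\mathcal L(\hat f,f).$$
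Here $\varsigma$ ranges over permutations, and estimators may be randomized.

**The effective sample size.** A *channel* is an $m$-tuple $q$ of probability laws on a common space. We write $q_u=\sum_du_dq_d$. Let $\Pi$ be a finitely supported prior on $\mathcal W$. Draw $w\sim\Pi$, and then $Z_i\sim q_{w(i)}$ independently. With $Z_{-i}=(Z_j)_{j\ne i}$, define
$$\bar w(i)=\mathbb E[w(i)\mid Z_{-i}],\qquad\Gamma(q,\Pi)=\sum_{i=1}^n\mathbb E[\bar w(i)\bar w(i)^\top],$$
$$N(q,\mathcal W)=\inf_\Pi\lambda_{\min}(\Gamma(q,\Pi)),\qquad N(\mathcal F,\mathcal W)=\inf_{f\in\mathcal F}N(Gf,\mathcal W).$$
We have $0\le N\le n$. If $\mathcal W=\{w\}$, then $N=n\lambda_{\min}(\Gamma_n(w))$, which is of the order of $n/\rho_n$ for the hardest component.

For a unit vector $v$,
$$v^\top\Gamma(q,\Pi)v=\max_A\ \mathbb E\sum_{i=1}^n\big(2A_i\,v^\top w(i)-A_i^2\big),\tag{2.1}$$
where each $A_i$ is a function of $Z_{-i}$. The maximum is attained at $A_i=v^\top\bar w(i)\in[-1,1]$. By Jensen's inequality, applying one Markov kernel to all the $q_d$ cannot increase $N$.

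## 3. Wavelets and Besov balls

We use the wavelet basis on $[0,1]$ of Cohen, Daubechies and Vial (1993), with regularity larger than $\max(s,1)$ and coarsest level $\tau$. Its scaling functions $\phi_{j,k}$, $0\le k<2^j$, are orthonormal at each level $j$. Let $P_j$ be the projection on their span.

Following Abbaszadeh, Chesneau and Doosti (2012), set $T(u)(y)=(yu(y))'$. Fubini's theorem gives
$$\int T(\phi_{j,k})\,g_d=\int\phi_{j,k}f_d .\tag{3.1}$$

Fix $0<\sigma<\min(1,s-1/p)$. The norm $\|\cdot\|_B$ dominates the $\sigma$-Hölder norm, and
$$\|u-P_ju\|_2\le C2^{-js}\|u\|_B,\qquad\|T(\phi_{j,k})\|_2\le C2^j.\tag{3.2}$$
See Härdle *et al.* (1998) for the embedding and approximation properties of Besov spaces.

## 4. Estimators

### 4.1. Notation

Let $\kappa(y)=2(1-y)$. Choose $C_0\ge1$ such that $f_d\le C_0$ and $g_d\le C_0\kappa$ on $\mathcal D(2M)$; see Lemma 6.1.

Fix a smooth density $\xi$ that vanishes on $[0,1-\delta]$ and is positive on $(1-\delta,1]$. Then $G\xi\ge c_0\kappa$ for some $c_0\in(0,1]$. Put
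$$\beta=\min\Big\{\frac12,\frac{\varrho}{2M+2\|\xi\|_B}\Big\},\qquad\epsilon=\frac{c_0\beta}2,\qquad\vartheta=\frac\epsilon{4C_0}.$$
Thus $\beta G\xi\ge2\epsilon\kappa$. For $f\in\mathcal F$, the tuple $f^\beta$ with components $(1-\beta)f_d+\beta\xi$ lies in $\mathcal F^{\varrho/2}$.

Cut $[0,1]$ into $k_0=\lceil2/\delta\rceil$ equal cells. Let $H_0=1$. For $1\le k\le k_0$, let $H_k$ equal $1$ on the left half of cell $k$, $-1$ on its right half, and $0$ elsewhere. Let $\Theta(f)$ be the $m\times(k_0+1)$ matrix with entries $\int H_kg_d$.

Let $\mathcal T$ be the compact set of matrices of this size with the following properties. All entries lie in $[0,1]$, and column $0$ consists of ones. For each $d$, some column equals $\mu e_d$ with $\mu\ge1/(8Mk_0^2)$, where $e_d$ is the $d$th coordinate vector.

Finally, cut $[0,1]$ into $k_1$ equal *bins*, where $k_1$ is the constant multiple of $2k_0$ given by Lemma 6.2. Let $\bar\kappa$ be the law on the bins induced by $\kappa$.

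### 4.2. Learning the coefficients of the observations

With known weights one uses coefficients $a_\nu(i)$ satisfying $\sum_ia_\nu(i)w_d(i)=\mathbf 1_{\{d=\nu\}}$. We learn such coefficients without estimating $w$.

**Step 1: splitting and resampling.** Independently, put each index in $S_2$ with probability $\epsilon/4$, in $S_3$ with probability $\epsilon/4$, and in $S_1$ otherwise.

A *noisy copy* $Z$ is generated coordinate by coordinate. If $i\in S_1$, then with probability $1-\epsilon/(2-\epsilon)$ we let $Z_i$ be the bin of $Y_i$. In all other cases we draw $Z_i$ from $\bar\kappa$. Keeping the split fixed, generate $J=\lceil n^{(m+2)/\vartheta}\rceil$ noisy copies $Z^1,\dots,Z^J$ with independent randomization.

**Step 2: candidates.** For a channel $q$ on the bins and a unit vector $v$, set
$$\Phi_{q,v}(A,w)=\mathbb E\sum_{i=1}^n\big(2A_i(Z_{-i})\,v^\top w(i)-A_i(Z_{-i})^2\big),\qquad Z\sim\bigotimes_iq_{w(i)}.$$
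Let $A^{q,v}$ maximize $\inf_{w\in\mathcal W}\Phi_{q,v}(A,w)$ over the compact set of $[-1,1]$-valued $A$.

Let $\mathcal V$ be an $n^{-1}$-net of the unit sphere with at most $(3n)^m$ points. Let $\mathcal C$ be an $n^{-3}$-net of the channels on the bins, in total variation for each $d$, with at most $n^C$ points. For all $q\in\mathcal C$, $v\in\mathcal V$ and $j\le J$, form the vector $(A_i^{q,v}(Z^j_{-i}))_{i\le n}$, and normalize it to unit length unless it is zero. This gives $a^{(1)},\dots,a^{(K)}\in\mathbb R^n$, with $K\le n^C$.

**Step 3: selection.** Put $t_n=\sqrt{2\ln(nK)}$ and $\hat D_{lk}=\sum_{i\in S_2}a_i^{(l)}H_k(Y_i)$. For a matrix, let $\|\cdot\|_{\max}$ denote the largest absolute entry and $\|\cdot\|_*$ the largest $\ell_1$ norm of a row. Choose
$$(\hat\Lambda,\hat\Theta)\in\operatorname*{argmin}_{\Lambda\in\mathbb R^{m\times K},\ \Theta'\in\mathcal T}\ \|\Lambda\hat D-\Theta'\|_{\max}+t_n\|\Lambda\|_*,\tag{4.1}$$
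and define
$$\hat a_\nu(i)=\mathbf 1_{\{i\in S_3\}}\sum_{l=1}^K\hat\Lambda_{\nu l}\,a_i^{(l)}.$$

**Proposition 4.1.** *Let $f\in\mathcal F$, $w\in\mathcal W$ and $N=N(\mathcal F^\varrho,\mathcal W)$. Suppose that $N\ge C_1\ln n$ for a large enough constant $C_1$. With probability at least $1-C/n$, there is a permutation $\varsigma$ such that, for all $\nu$ and $d$,*
$$\sum_i\hat a_\nu(i)^2\le\frac CN,\qquad\Big|\sum_i\hat a_\nu(i)w_d(i)-\mathbf 1_{\{d=\varsigma(\nu)\}}\Big|\le C\sqrt{\frac{\ln n}N}.$$

### 4.3. Wavelet estimator

Let $\hat\rho_\nu=\max\{1/n,\sum_i\hat a_\nu(i)^2\}$. Let $j_\nu$ be the least integer $j\ge\tau$ with $2^j\ge\hat\rho_\nu^{-1/(2s+3)}$. We define $\hat f_\nu$ as the truncation to $[0,C_0]$ of
$$\sum_k\Big(\sum_i\hat a_\nu(i)\,T(\phi_{j_\nu,k})(Y_i)\Big)\phi_{j_\nu,k}.\tag{4.2}$$
This is the linear estimator of Chaubey *et al.* (2015) with learned coefficients. It uses $\mathcal W$ and the fixed parameters, but neither $\mathcal F$ nor $N$.

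## 5. Results

Put $\psi_n(N)=\min\{1,\ N^{-\gamma}+(\ln n)/N\}$. It is of order $N^{-\gamma}$ when $N\ge(\ln n)^{1+2s/3}$.

**Theorem 5.1.** *Under the assumptions of Section 2, the estimator of Section 4.3 satisfies*
$$\sup_{f\in\mathcal F,\,w\in\mathcal W}\mathbb E_{f,w}\mathcal L(\hat f,f)\le C\,\psi_n\big(N(\mathcal F^\varrho,\mathcal W)\big).$$

**Theorem 5.2.** *Under the same assumptions,*
$$\mathcal R(\mathcal F^\varrho,\mathcal W)\ge c\,\big(1+N(\mathcal F,\mathcal W)\big)^{-\gamma}.$$

Taking for $\mathcal F$ a single point, or a small neighbourhood of it, gives local bounds. Globally we obtain the following.

**Corollary 5.1.** *Let $M_-<M<M_+$ with $\mathcal D(M_-)\ne\emptyset$. With constants that also depend on $M_\pm$,*
$$c\,\big(1+N(\mathcal D(M_-),\mathcal W)\big)^{-\gamma}\le\mathcal R(\mathcal D(M),\mathcal W)\le C\,\psi_n\big(N(\mathcal D(M_+),\mathcal W)\big).$$
*For any sequence $(\mathcal W_n)$ and all but countably many $M$ with $\mathcal D(M)\neq\emptyset$,*
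$$\liminf_n\frac{-\ln\mathcal R(\mathcal D(M),\mathcal W_n)}{\ln n}=\gamma\,\liminf_n\frac{\ln(1+N(\mathcal D(M),\mathcal W_n))}{\ln n}.$$

We next ask how large $\mathcal W$ may be. Let $P_W$ be a law on $\mathbb S$ with a nonsingular second moment matrix. A sequence $(\mathcal W_n)$ has *profile* $P_W$ if the empirical law of $w(1),\dots,w(n)$ converges weakly to $P_W$, uniformly over $w\in\mathcal W_n$. It has *entropy rate at most $R$* if $\mathcal W_n$ is covered by at most $e^{nR}$ balls of radius $o(1)$ for the distance $n^{-1}\sum_i|w(i)-w'(i)|$.

Call a pair $(W,V)$ of random points of $\mathbb S$ *admissible* if $W\sim P_W$, $\mathbb E[W\mid V]=V$ and $\mathbb E[VV^\top]$ is singular. With KL denoting the Kullback–Leibler divergence, define
$$R^*(\mathcal F)=\inf_{f\in\mathcal F}\ \inf_{(W,V)\text{ admissible}}\mathbb E\,\mathrm{KL}(g_W\|g_V).$$

**Theorem 5.3.** *Under the assumptions of Section 2, $R^*(\mathcal F)>0$ and the following hold.*

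*(i) Let $R<R^*(\mathcal F)$. For every sequence $(\mathcal W_n)$ with profile $P_W$ and entropy rate at most $R$, and every small enough $\varrho$,*
$$\mathcal R(\mathcal F^\varrho,\mathcal W_n)\asymp n^{-\gamma}\qquad(n\to\infty).$$

*(ii) Let $R>R^*(\mathcal F)$. There is a sequence with profile $P_W$ and $|\mathcal W_n|\le e^{nR}$ such that $\liminf_n\mathcal R(\mathcal F^\varrho,\mathcal W_n)>0$ for every $\varrho>0$.*

**Remark 5.1.** For $m=2$, an admissible $V$ is constant, so the inner infimum is the mutual information between a weight and its observation. For example, let two sensors share the time equally, according to one of $e^{nR}$ possible schedules. The threshold is then the Jensen–Shannon divergence between $g_1$ and $g_2$, minimized over $\mathcal F$.

**Remark 5.2.** By convexity, $R^*(\{f^\beta\})\le(1-\beta)R^*(\{f\})$. The proof of Theorem 5.3 therefore shows that an arbitrarily small change of $f$ can move $N$ from order $n$ to $o(1)$. This discontinuity is why we state Theorems 5.1 and 5.2 with an enlargement.

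For ill-conditioned weights, $N$ can be much smaller than $n\lambda_{\min}(\Gamma_n)$.

**Theorem 5.4.** *Let $0<\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $m$. Let $\mathcal W$ consist of all arrays with $\lambda_{\min}(\Gamma_n(w))\ge\lambda$ that satisfy one of the following conditions.*

*(a) The array is constant on consecutive groups of $\ell\ge2$ indices, where $\ell$ divides $n$ and $n\ge2m\ell$. In this case put $N_*=\min(n\lambda,\ n\ell\lambda^2)$.*

*(b) $|w(i)-w(j)|\le(|i-j|/n)^\alpha$ for all $i,j$, where $\alpha\in[1/4,1]$ and $n\ge4m$. In this case put $N_*=\min(n\lambda,\ n^2\lambda^{2+1/(2\alpha)})$.*

*Then $1+N(\mathcal F,\mathcal W)\asymp1+N_*$ for every nonempty $\mathcal F\subset\mathcal D(M)$. In the setting of Corollary 5.1, it follows that*
$$c(1+N_*)^{-\gamma}\le\mathcal R(\mathcal D(M),\mathcal W)\le C\psi_n(N_*).$$

**Remark 5.3.** In case (b), the known-weight rate $(n\lambda)^{-\gamma}$ holds for $\lambda\gtrsim n^{-2\alpha/(2\alpha+1)}$. Consistency is impossible for $\lambda\lesssim n^{-4\alpha/(4\alpha+1)}$. Between these two powers the components can be estimated, at a slower rate. The two powers are the classical squared estimation and detection rates for a Hölder signal (Ingster and Suslina, 2003).

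Finally we drop the independence of the labels. Let $\mathcal Q$ be any nonempty family of laws for $(I_1,\dots,I_n)$. Given the labels, the $Y_i$ remain independent with densities $g_{I_i}$. Identify a label sequence with the array $(e_{I_i})_{i\le n}$. For $\eta\in(0,1)$, let $N_\eta(\mathcal F,\mathcal Q)$ be the maximum of $N(\mathcal F,\mathcal W)$ over the sets $\mathcal W$ of label sequences with $Q(\mathcal W)\ge1-\eta$ for all $Q\in\mathcal Q$.

**Theorem 5.5.** *Under the assumptions of Section 2 on the components, there is an estimator such that*
$$\sup_{f\in\mathcal F,\,Q\in\mathcal Q}\mathbb P_{f,Q}\Big(\mathcal L(\hat f,f)>C\eta^{-1}\psi_n\big(N_\eta(\mathcal F^\varrho,\mathcal Q)\big)\Big)\le2\eta,$$
*while every estimator satisfies*
$$\sup_{f\in\mathcal F^\varrho,\,Q\in\mathcal Q}\mathbb P_{f,Q}\Big(\mathcal L(\hat f,f)\ge c\big(1+N_\eta(\mathcal F,\mathcal Q)\big)^{-\gamma}\Big)\ge c\eta .$$
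*The constants do not depend on $\eta$ or $\mathcal Q$.*

**Conclusion and perspectives.** The predictability of the weights determines the minimax rate, even though the weights are never estimated. We do not know whether the term $(\ln n)/N$ can be removed. We have not treated $p<2$ or adaptation to $s$. It would also be useful to identify the sets $\mathcal W$ for which Step 2 has a fast substitute.

## 6. Proofs

### 6.1. Auxiliary results

**Lemma 6.1.** *Let $f\in\mathcal D(2M)$.*

*(a) If $u(0)=0$, the $\sigma$-Hölder norm of $Gu/\kappa$ is at most $C\|u\|_B$.*

*(b) $\Theta(f)\in\mathcal T$.*

*(c) For each $t\in[0,1/2]$ there is $b:[0,1]\to\mathbb R^m$, constant on each half-cell and with $|b|\le C_2$, such that*
$$\int b\,\big((1-t)g_u+t\kappa\big)=u\qquad\text{for all }u\in\mathbb S .$$
*The constant $C_2$ does not depend on $f$ or $t$.*

*Proof.* (a) Since $|u(x)|\le C\|u\|_Bx^\sigma$, the function $Gu$ is bounded and $\sigma$-Hölder. This settles the interval $[0,1/2]$. On $[1/2,1]$, put $\tilde u(x)=u(x)/x$ and use
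$$\frac{Gu(y)}{\kappa(y)}=\frac12\int_0^1\tilde u(y+t(1-y))\,dt.$$

(b) For $k\ge1$ we have $\int H_kg_d=\int f_d(x)\,x^{-1}\int_0^xH_k(y)\,dy\,dx$. The inner integral is a nonnegative tent on cell $k$, of area $1/(4k_0^2)$. The anchor interval of $f_d$ contains a cell $k(d)$, which provides the required column.

(c) Take $b_d=\big(H_{k(d)}-t\int H_{k(d)}\kappa\big)\big/\big((1-t)\Theta_{d,k(d)}\big)$. ∎

**Lemma 6.2.** *Let $f\in\mathcal F$, and let $q_d$ be the law on the bins induced by $(1-\epsilon)g_d+\epsilon\kappa$. If $k_1$ is a large enough constant, then $N(q,\mathcal W)\ge N(\mathcal F^\varrho,\mathcal W)$.*

*Proof.* It suffices to find a kernel that maps each $q_d$ to $Gf_d^\beta$. On the bin $\mathcal B_z$, put $\bar g_d=\kappa\int_{\mathcal B_z}g_d/\bar\kappa(z)$. By Lemma 6.1(a), $|g_d-\bar g_d|\le Ck_1^{-\sigma}\kappa$.

Take $b$ from Lemma 6.1(c) with $t=\epsilon$; it is constant on the bins. Let $t'=(1-\beta)/(1-\epsilon)\le1$. To the bin $z$ associate the function
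$$t'\,\frac{\kappa\mathbf 1_{\mathcal B_z}}{\bar\kappa(z)}+(\beta G\xi-t'\epsilon\kappa)+(1-\beta)\sum_db_d(z)(g_d-\bar g_d).$$
It integrates to one. Its middle term is at least $\epsilon\kappa$, so it is nonnegative for large $k_1$. Its average over $z\sim q_d$ is
$$t'\big((1-\epsilon)\bar g_d+\epsilon\kappa\big)+\beta G\xi-t'\epsilon\kappa+(1-\beta)(g_d-\bar g_d)=Gf_d^\beta.\qquad∎$$

**Lemma 6.3.** *Let $(\tilde Y_i,Z_i)$, $i\le n$, be independent pairs. Suppose that $Z_i$ has law $Q_i$ on a finite set, and that $\mathbb P(Z_i=z\mid\tilde Y_i)\ge2\vartheta Q_i(z)$ for all $z$. Given $\tilde Y$, let $Z^1,\dots,Z^J$ be independent draws from the conditional law of $Z$. Then, for every set $E$,*
$$\mathbb P(Z^j\notin E\text{ for all }j)\le J^{-\vartheta}/\mathbb P(Z\in E).$$

*Proof.* Generate $Z_i$ in two stages. First draw $Z_i'$ from $(\mathbb P(Z_i\in\cdot\mid\tilde Y_i)-2\vartheta Q_i)/(1-2\vartheta)$. Then, with probability $2\vartheta$, replace it by a fresh draw from $Q_i$. The vector $Z'$ has law $\bigotimes_iQ_i$, and
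$$F:=\mathbb P(Z\in E\mid\tilde Y)=\mathbb E[\mathsf T\mathbf 1_E(Z')\mid\tilde Y],$$
where $\mathsf T$ is the operator of Lemma A.1 with $e^{-t}=1-2\vartheta$.

Since $(1+\vartheta)(1-2\vartheta)\le1-\vartheta$, that lemma applies with exponents $-\vartheta$ and $\vartheta$. Together with Jensen's inequality it gives
$$\mathbb EF^{-\vartheta}\le\mathbb E\big(\mathsf T\mathbf 1_E(Z')\big)^{-\vartheta}\le1/\mathbb P(Z\in E).$$
Finally, $(1-F)^J\le\min\{1,(JF)^{-1}\}\le(JF)^{-\vartheta}$. ∎

**Lemma 6.4.** *Let $\Theta,\Theta'\in\mathcal T$, and let $\Xi$ be an $m\times m$ matrix with $\|\Xi\Theta-\Theta'\|_{\max}\le x\le c$, where $c$ is small enough. Then $\Xi$ is entrywise within $Cx$ of a permutation matrix.*

*Proof.* The columns $\mu e_d$ of $\Theta$ show that the entries of $\Xi$ lie in $[-Cx,C]$. Hence $\Xi=\Xi^++O(x)$, with $\Xi^+$ nonnegative and bounded. The columns $\mu e_d$ of $\Theta'$ then give a nonnegative bounded matrix $S$ with $\Xi^+S=\mathrm{Id}+O(x)$.

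For each $\nu$, choose $\varsigma(\nu)$ with $\Xi^+_{\nu\varsigma(\nu)}S_{\varsigma(\nu)\nu}\ge1/(2m)$. Both factors are bounded below. For $\nu'\ne\nu$,
$$\Xi^+_{\nu'\varsigma(\nu)}S_{\varsigma(\nu)\nu}\le(\Xi^+S)_{\nu'\nu}=O(x),$$
so $\Xi^+_{\nu'\varsigma(\nu)}=O(x)$. For small $x$, this forces $\varsigma$ to be a permutation, and all entries outside its graph are $O(x)$. By column $0$, each row of $\Xi$ sums to $1+O(x)$. ∎

### 6.2. Proofs of Proposition 4.1 and Theorem 5.1

*Proof of Proposition 4.1.* Fix $f$ and $w$, and let $q$ be as in Lemma 6.2. Each noisy copy has law $\bigotimes_iq_{w(i)}$, and $q_{w(i)}\le C_0\bar\kappa$. Therefore
$$\omega_i(z):=\mathbb P(i\in S_2\mid Z_i=z)=\mathbb P(i\in S_3\mid Z_i=z)=\frac{\epsilon\,\bar\kappa(z)}{4q_{w(i)}(z)}\in[\vartheta,1].$$

*Part I: a good predictor for each direction.* By (2.1), Lemma A.2 and Lemma 6.2, every unit vector $v$ satisfies
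$$\max_A\inf_{w'\in\mathcal W}\Phi_{q,v}(A,w')=\inf_\Pi v^\top\Gamma(q,\Pi)v\ge N.$$
Choose $\tilde q\in\mathcal C$ within $n^{-3}$ of $q$. The sum inside $\Phi$ lies in $[-3n,n]$, so $|\Phi_{q,v}-\Phi_{\tilde q,v}|\le4/n$. Hence $A=A^{\tilde q,v}$ satisfies $\Phi_{q,v}(A,w)\ge N-8/n\ge N/2$.

Put
$$\Psi_v(Z)=\sum_i\omega_i(Z_i)\big(2A_i(Z_{-i})v^\top w(i)-A_i(Z_{-i})^2\big).$$
Since $Z_i$ is independent of $Z_{-i}$ and $\mathbb E\,\omega_i(Z_i)=\epsilon/4$, we have $\mathbb E\Psi_v\ge\epsilon N/8$. Also $\Psi_v\le n$. It follows that
$$\mathbb P(\Psi_v\ge\epsilon N/16)\ge\frac{\epsilon N}{16n}\ge\frac1n.$$

*Part II: amplification.* Let $\tilde Y_i$ record the subsample of $i$ and, if $i\in S_1$, the bin of $Y_i$. The conditional law of $Z_i$ given $\tilde Y_i$ is at least $(\epsilon/2)\bar\kappa\ge2\vartheta q_{w(i)}$. Apply Lemma 6.3 and a union bound over $\mathcal V$. Outside an event of probability
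$$(3n)^m\,n\,J^{-\vartheta}\le3^m/n,$$
every $v\in\mathcal V$ has a copy $Z^j$ with $\Psi_v(Z^j)\ge\epsilon N/16$.

For that copy, the vector $A=(A_i(Z^j_{-i}))_i$ is nonzero, and
$$2\sum_i\omega_i(Z^j_i)A_i\,v^\top w(i)\ge\epsilon N/16+\vartheta|A|^2\ge c\sqrt N\,|A|.\tag{6.1}$$

Let $\Omega$ be the $K\times m$ matrix with rows
$$\Omega_l=\sum_i\omega_i(Z_i^{j(l)})\,a_i^{(l)}w(i)^\top,$$
where $Z^{j(l)}$ is the copy from which $a^{(l)}$ was computed. We have $|\Omega_l|\le\sqrt n$, and $\mathcal V$ is an $n^{-1}$-net. So (6.1) yields $\max_l\Omega_lv\ge c\sqrt N$ for all unit $v$. The convex hull of the rows therefore contains the centred ball of radius $c\sqrt N$. In particular there is a matrix $\Lambda^0$ with
$$\Lambda^0\Omega=\mathrm{Id},\qquad\|\Lambda^0\|_*\le C/\sqrt N.\tag{6.2}$$

*Part III: selection.* Let $\Omega'_{ld}=\sum_{i\in S_3}a_i^{(l)}w_d(i)$, and write $\Theta=\Theta(f)$. Fix $l$ and condition on $Z^{j(l)}$ only. Then $a^{(l)}$ is fixed, and the pairs formed by $Y_i$ and the subsample of $i$ are independent. The index $i$ belongs to each of $S_2$ and $S_3$ with probability $\omega_i(Z_i^{j(l)})$. In both cases $Y_i$ has density $g_{w(i)}$.

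Thus $\hat D_{lk}$ and $\Omega'_{ld}$ have conditional means $(\Omega\Theta)_{lk}$ and $\Omega_{ld}$. They are sums of independent terms bounded by $|a_i^{(l)}|$. Hoeffding's inequality and a union bound give, with probability at least $1-C/n$,
$$\|\hat D-\Omega\Theta\|_{\max}\le t_n,\qquad\|\Omega'-\Omega\|_{\max}\le t_n.\tag{6.3}$$

Suppose that (6.2) and (6.3) hold. The criterion (4.1) at $(\Lambda^0,\Theta)$ is at most $Ct_n/\sqrt N$. Consequently $\|\hat\Lambda\|_*\le C/\sqrt N$, and
$$\|\hat\Lambda\Omega\Theta-\hat\Theta\|_{\max}\le\|\hat\Lambda\hat D-\hat\Theta\|_{\max}+t_n\|\hat\Lambda\|_*\le Ct_n/\sqrt N.$$
Since $t_n^2\le C\ln n$, Lemma 6.4 applies to $\hat\Lambda\Omega$ when $C_1$ is large. By (6.3), $\hat\Lambda\Omega'$ is also within $Ct_n/\sqrt N$ of a permutation matrix.

To conclude, observe that $(\hat\Lambda\Omega')_{\nu d}=\sum_i\hat a_\nu(i)w_d(i)$ and $|\hat a_\nu|\le\|\hat\Lambda\|_*$. ∎

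*Proof of Theorem 5.1.* The loss is bounded, so we may assume that $N\ge C_1\ln n$. The exceptional event of Proposition 4.1 contributes at most $C/n\le C/N$.

Condition on the split, the noisy copies and $(Y_i)_{i\notin S_3}$. These determine the $\hat a_\nu(i)$ and $j_\nu$. The variables $(Y_i)_{i\in S_3}$ remain independent with densities $g_{w(i)}$. By (3.1), the conditional mean of (4.2) is the image under $P_{j_\nu}$ of
$$\sum_d\Big(\sum_i\hat a_\nu(i)w_d(i)\Big)f_d.$$
By (3.2) and the boundedness of the $g_d$, its integrated variance is at most $C2^{3j_\nu}\hat\rho_\nu$.

Truncation does not increase the error. On the event of Proposition 4.1 we have $\hat\rho_\nu\le C/N$, so the conditional mean of $\|\hat f_\nu-f_{\varsigma(\nu)}\|_2^2$ is at most
$$C\Big(2^{3j_\nu}\hat\rho_\nu+2^{-2j_\nu s}+\frac{\ln n}N\Big)\le C\Big(N^{-\gamma}+\frac{\ln n}N\Big).\qquad∎$$

### 6.3. Proofs of Theorems 5.2 and 5.5 and of Corollary 5.1

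In the next result, the prior on the densities does not depend on $\mathcal W$. This is needed for Theorem 5.5.

**Proposition 6.1.** *There is a constant $c_2>0$ such that, for every $x\ge1$, some prior $\mu$ on $\mathcal F^\varrho$ has the following property. If $N(\mathcal F,\mathcal W)<x$, then for every estimator there is $w\in\mathcal W$ with*
$$\int\mathbb P_{f',w}\big(\mathcal L(\hat f,f')\ge c_2x^{-\gamma}\big)\,\mu(df')\ge c_2.\tag{6.4}$$

*Proof. Part I: the prior.* By Lemma 6.1(a) and the Arzelà–Ascoli theorem, there is a set $\mathcal N\subset\mathcal F$ of at most $C$ points such that every $f\in\mathcal F$ has some $f^*\in\mathcal N$ with
$$C_2\,|Gf^*-Gf|\le\epsilon\kappa\quad\text{on }[0,1].\tag{6.5}$$

Let $\mathcal I=[1-\delta/2,1-\delta/4]$ and $c_1=\epsilon\delta/4$, so that $\epsilon\kappa\ge2c_1$ on $\mathcal I$. Cut $\mathcal I$ into $K_0=\lceil x^{1/(2s+3)}\rceil$ intervals $\mathcal I_k$ of equal length $h$. Fix a smooth $\chi\not\equiv0$ with compact support in $(0,1)$, $|\chi|\le1$ and $\int\chi=0$. Let $\chi_k$ be its copy on $\mathcal I_k$, obtained by an affine change of variable.

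Put $a=a_0h^{s+1}$, where $a_0$ is a small constant. For $\theta_1,\dots,\theta_{K_0}$ in the unit ball of $\mathbb R^m$, define
$$f_d^{*,\theta}(y)=(1-\beta)f_d^*(y)+\beta\xi(y)-a\sum_k\theta_{kd}\,y\chi_k'(y).$$
The last term integrates to zero and is supported in $\mathcal I$. Its derivative of order $j$ is bounded by a multiple of $a_0h^{s-j}$. By interpolation, its Besov norm is at most $Ca_0$. Since $\beta\xi\ge c$ on $\mathcal I$, we have $f^{*,\theta}\in\mathcal F^\varrho$ for small $a_0$. Moreover,
$$Gf_d^{*,\theta}=(1-\beta)Gf_d^*+\beta G\xi+a\sum_k\theta_{kd}\chi_k.$$
Under $\mu$, the point $f^*$ is uniform on $\mathcal N$, and the $\theta_k$ are independent and uniform on the unit ball.

*Part II: a two-point bound.* Choose $f\in\mathcal F$, a prior $\Pi$ and a unit vector $v$ with $v^\top\Gamma(Gf,\Pi)v<x$. Take $f^*$ from (6.5), and $b$ from Lemma 6.1(c) for $f$ and $t=0$. Let $\mathbb P_\theta$ be the law of the data under $f^{*,\theta}$ with $w\sim\Pi$.

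Fix $k$ and $\theta$ with $|\theta_k|\le1/2$. Let $\theta'$ be obtained by adding $v/2$ to $\theta_k$. We claim that
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2.\tag{6.6}$$

Draw $w\sim\Pi$, and then $Z_i\sim g_{w(i)}$ independently, where $g=Gf$. Independently of these, flag each index with probability $c_1h$. Put
$$\Delta=(1-\beta)(Gf^*-Gf)+a\sum_l\theta_l\chi_l,$$
an $\mathbb R^m$-valued function with zero integral. For $t\in\{0,1/2\}$, generate the $Y_i$ with independent randomization as follows.

- If $i$ is not flagged, draw $Y_i$ from the measure
$$\frac{(1-\beta)\delta_{Z_i}+\big(\beta G\xi-c_1\mathbf 1_{\mathcal I_k}+b(Z_i)^\top\Delta\big)\,dy}{1-c_1h}.$$
- If $i$ is flagged, draw $Y_i$ from the following density on $\mathcal I_k$:
$$h^{-1}\big(1+t\,a\,c_1^{-1}\,v^\top b(Z_i)\,\chi_k\big).$$

Both are probability laws as soon as $aC_2\le c_1$, by (6.5) and $\beta G\xi\ge2\epsilon\kappa$. Since $\mathbb E[b(Z_i)\mid w]=w(i)$, the vector $Y$ has law $\mathbb P_\theta$ for $t=0$ and law $\mathbb P_{\theta'}$ for $t=1/2$.

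The flags and the unflagged values have the same joint law for both values of $t$. For $t=0$, the flagged values are independent and uniform on $\mathcal I_k$, given the rest. Let $\mathcal G_i$ be generated by the flags, the unflagged values, and the flagged values with index less than $i$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)\le\frac{a^2}{c_1^2}\sum_i\mathbb E\Big[\mathbf 1_{\{i\text{ flagged}\}}\big(\mathbb E[v^\top b(Z_i)\mid\mathcal G_i]\big)^2\Big],$$
where the right side is computed with $t=1/2$.

Given the flags, with $i$ flagged, the variables generating $\mathcal G_i$ are functions of $Z_{-i}$ and of independent randomization. Also $\mathbb E[b(Z_i)\mid Z_{-i}]=\bar w(i)$. Jensen's inequality therefore yields
$$\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)\le\frac{a^2h}{c_1}\,v^\top\Gamma(Gf,\Pi)v\le\frac{a_0^2h^{2s+3}x}{c_1}\le\frac{a_0^2}{c_1}.$$
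For small $a_0$, Pinsker's inequality gives (6.6).

*Part III: Assouad's argument.* Given an estimator $\hat f$, let $\hat\theta$ minimize $\mathcal L(\hat f,f^{*,\theta})$. All the tuples $f^{*,\theta}$ have the anchor intervals of $f^*$. Hence any matching between two of them other than the identity costs at least $\delta/(2M)^2$. Since $\mathcal L^{1/2}$ is a pseudometric,
$$4\mathcal L(\hat f,f^{*,\theta})\ge\mathcal L(f^{*,\hat\theta},f^{*,\theta})\ge c\,h^{2s+1}S,\qquad S:=\sum_k|\hat\theta_k-\theta_k|^2.$$

The ball of radius $1/2$ and its translate by $v/2$ both have prior mass $2^{-m}$. For any vector $z$,
$$|z-\theta_k|^2+|z-\theta_k-v/2|^2\ge1/8.$$
By (6.6), the Bayes risk for each $\theta_k$, given $f^*$, is thus at least $2^{-m-5}$. As $S\le4K_0$, we have $S\ge2^{-m-6}K_0$ with probability at least $2^{-m-8}$.

Finally, $K_0h^{2s+1}\ge cx^{-\gamma}$, and $f^*$ has prior probability at least $1/C$. So (6.4) holds on average over $w\sim\Pi$, and hence for some $w$. ∎

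*Proof of Theorem 5.2.* Apply Proposition 6.1 with $x=1+N(\mathcal F,\mathcal W)$. ∎

*Proof of Corollary 5.1.* For small $\varrho$ we have $\mathcal D(M_-)^\varrho\subset\mathcal D(M)$ and $\mathcal D(M)^\varrho\subset\mathcal D(M_+)$. Theorems 5.1 and 5.2 give the first assertion.

Next, $\psi_n(N)\le C(1+N)^{-\gamma}\ln n$. The right side of the second assertion is nonincreasing in $M$. Letting $M_\pm\to M$ gives equality at each of its continuity points, apart possibly from the least value of $M$ with $\mathcal D(M)\ne\emptyset$. ∎

*Proof of Theorem 5.5.* For the first bound, use Theorem 5.1 with a set $\mathcal W$ that attains $N_\eta(\mathcal F^\varrho,\mathcal Q)$. Then condition on the labels and apply Markov's inequality.

For the second bound, fix an estimator and let $x=1+N_\eta(\mathcal F,\mathcal Q)$. Let $\mathcal W$ be the set of label sequences for which (6.4) fails. By Proposition 6.1, either $\mathcal W$ is empty or $N(\mathcal F,\mathcal W)\ge x$. In both cases some $Q\in\mathcal Q$ has $Q(\mathcal W)<1-\eta$. Integrating (6.4) over the complement of $\mathcal W$ with respect to $Q$ gives the result. ∎

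### 6.4. Proof of Theorem 5.3

For an admissible pair, choose a unit vector $v$ with $v^\top V=0$ almost surely. Pinsker's inequality and Lemma 6.1(c) give
$$\mathrm{KL}(g_W\|g_V)\ge c|W-V|^2\ge c(v^\top W)^2.$$
Hence $R^*(\mathcal F)\ge c\,\lambda_{\min}(\mathbb E[WW^\top])>0$.

Put $\mathsf H_f(u)=-\int g_u\ln g_u$. Whenever $\mathbb E[W\mid V]=V$,
$$\mathbb E\,\mathrm{KL}(g_W\|g_V)=\mathbb E[\mathsf H_f(V)-\mathsf H_f(W)].$$
The densities $g_u$ are uniformly bounded. So $\mathsf H_f(u)$ is uniformly continuous in $u$ and in $Gf$, the latter for the supremum norm. By Lemma 6.1(a), $R^*(\mathcal F^\varrho)\to R^*(\mathcal F)$ as $\varrho\to0$.

*Proof of (i).* Take $\varrho$ so small that $R<R^*(\mathcal F^{2\varrho})$. It suffices to show that $\liminf_nN(\mathcal F^{2\varrho},\mathcal W_n)/n>0$. The upper bound then follows from Theorem 5.1 applied to $\mathcal F^\varrho$. The lower bound follows from Theorem 5.2 and $N\le n$.

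Suppose the contrary. Along a subsequence there are $f_n\in\mathcal F^{2\varrho}$, priors $\Pi_n$ and unit vectors $v_n$ with $v_n^\top\Gamma(Gf_n,\Pi_n)v_n=o(n)$. Under $(f_n,\Pi_n)$, let $V_i=\mathbb E[w(i)\mid Y_1,\dots,Y_{i-1}]$. By Jensen's inequality,
$$\sum_i\mathbb E(v_n^\top V_i)^2=o(n).\tag{6.7}$$

The conditional density of $Y_i$ given the past is $g_{V_i}$. The mutual information between $w$ and $Y$ therefore equals
$$\sum_i\mathbb E[\mathsf H_{f_n}(V_i)-\mathsf H_{f_n}(w(i))].$$
Let $\mathsf c$ be the index of a covering ball that contains $w$. The same mutual information is at most
$$nR+\sum_i\mathbb E\big[\mathsf H_{f_n}(\mathbb E[w(i)\mid\mathsf c])-\mathsf H_{f_n}(w(i))\big]=nR+o(n).\tag{6.8}$$
The last step uses uniform continuity and $\sum_i\mathbb E\big|w(i)-\mathbb E[w(i)\mid\mathsf c]\big|=o(n)$.

Now choose $i$ uniformly at random. Along a further subsequence, $(w(i),V_i)$ converges in law to some pair $(W,V)$, the vectors $v_n$ converge, and $\mathsf H_{f_n}$ converges uniformly. The identity $\mathbb E[W\mid V]=V$ is preserved by weak limits on a compact set. The profile condition gives $W\sim P_W$. With (6.7), this shows that $(W,V)$ is admissible.

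By (6.8),
$$R^*(\mathcal F^{2\varrho})\le\mathbb E[\mathsf H_{f_n}(V)-\mathsf H_{f_n}(W)]\le R+o(1),$$
which is a contradiction.

*Proof of (ii).* Choose $f\in\mathcal F$, an admissible pair $(W,V)$ and a number $R'$ with $\mathbb E\,\mathrm{KL}(g_W\|g_V)<R'<R$. Let $v$ be a unit vector with $v^\top V=0$.

Draw independent copies $V_1,\dots,V_n$ of $V$. Given them, draw $K_1=\lfloor e^{nR}\rfloor$ arrays with independent entries, the $i$th entry following the law of $W$ given $V=V_i$. Let $P$ be the average of the corresponding $K_1$ laws of the data, and let $P^0=\bigotimes_ig_{V_i}$.

Given the $V_i$ and a point drawn from $P^0$, the $K_1$ likelihood ratios with respect to $P^0$ are i.i.d. with mean one. Split each at the level $e^{nR'}$. Bounding the upper part by its mean and the lower part by its variance gives
$$\mathbb E\|P-P^0\|_1\le2\,\mathbb P\Big(\sum_i\iota_i>nR'\Big)+\big(e^{nR'}/K_1\big)^{1/2}.$$
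Here the $\iota_i$ are independent copies of $\iota=\ln(g_W(Y)/g_V(Y))$, with $Y\sim g_W$.

We have $\mathbb E\iota<R'$ and $\mathbb Ee^{-\iota}\le1$. Also $\mathbb Ee^\iota\le m$, because
$$\mathbb E[g_W^2\mid V]\le\sum_dV^{(d)}g_d^2\le g_V\sum_dg_d,$$
where $V^{(d)}$ is the $d$th coordinate of $V$. By Chernoff's bound, $\mathbb E\|P-P^0\|_1$ is exponentially small.

Each array has i.i.d. entries with law $P_W$. By McDiarmid's inequality, there is a sequence $\varepsilon_n\to0$ such that its empirical law is within Wasserstein distance $\varepsilon_n$ of $P_W$ with probability at least $1-n^{-3}$. Delete the arrays for which this fails.

For large $n$, there is thus a realization in which $v^\top V_i=0$ for all $i$, and the average law $P$ of the remaining arrays satisfies $\|P-P^0\|_1\le Cn^{-3}$. Let $\mathcal W_n$ be the set of these arrays, and let $\Pi$ be their empirical distribution.

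Take $b$ from Lemma 6.1(c) with $t=0$. Put $A_i=v^\top\bar w(i)$, a function of $Y_{-i}$ bounded by one. Under $P^0$, the variable $v^\top b(Y_i)$ is centred and independent of $Y_{-i}$. Hence
$$\mathbb E_PA_i^2=\mathbb E_P[A_i\,v^\top b(Y_i)]\le C_2\|P-P^0\|_1.$$
It follows that $N(\mathcal F,\mathcal W_n)=O(n^{-2})$. Theorem 5.2 completes the proof. ∎

### 6.5. Proof of Theorem 5.4

*Lower bound on $N$.* In case (a), use the groups as blocks. In case (b), put $\ell=\lfloor(n/2)(\sqrt\lambda/2)^{1/\alpha}\rfloor$ and suppose for now that $\ell\ge2$. Partition the indices into consecutive blocks of sizes between $\ell$ and $2\ell$.

Fix $f$, a unit vector $v$ and $w\in\mathcal W$. Put $u_i=v^\top w(i)$, and let $\bar u_i$ be the average of $u_j$ over the other indices in the block of $i$. Then $\sum_iu_i^2\ge n\lambda$ and $|u_i-\bar u_i|\le\sqrt\lambda/2$.

Take $b$ from Lemma 6.1(c) with $t=0$. For $0<y\le1$, let $A_i$ be $y$ times the average of $v^\top b(Y_j)$ over those same indices. We obtain
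$$\mathbb E_{f,w}\sum_i(2A_iu_i-A_i^2)\ge y\sum_i\big(u_i^2-(u_i-\bar u_i)^2\big)-\frac{Cy^2n}\ell\ge\frac34\,yn\lambda-\frac{Cy^2n}\ell.$$
Choose $y=\min\{1,\ell\lambda/(2C)\}$. By (2.1), $N\ge c\,n\lambda\min(1,\ell\lambda)\ge cN_*$.

If $\ell<2$ in case (b), then $n\lambda^{1/(2\alpha)}\le C$. Hence $N_*\le Cn\lambda^2\le Cn^{1-4\alpha}\le C$, and the lower bound on $1+N$ is trivial.

*Upper bound on $N$.* Put $\zeta=2\sqrt{m\lambda}$. In case (b), now take $\ell=\lceil n(\pi\zeta)^{1/\alpha}\rceil$. For small $\lambda_0$ we have $\zeta\le1/(2m)$ and $2m\ell\le n$.

Use consecutive blocks of length $2\ell$. For $1\le j\le2\ell$, define $y_j$ as follows. In case (a), $y_j=1$ for $j\le\ell$ and $y_j=-1$ for $j>\ell$. In case (b), $y_j=\sin(\pi(j-1/2)/\ell)$. In both cases $\sum_jy_j=0$ and $\sum_jy_j^2\ge\ell$.

At position $j$ of block $k$, put
$$w(i)=m^{-1}\mathbf 1+\zeta\,\varepsilon_k\,y_j\,z_k.$$
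The $\varepsilon_k$ are independent uniform signs, and the $z_k$ run cyclically through an orthonormal basis of $\mathbf 1^\perp$. Any leftover indices receive $m^{-1}\mathbf 1$.

Each basis vector is used in at least $n/(4m\ell)$ blocks. Therefore
$$\lambda_{\min}(\Gamma_n(w))\ge\min\{1/m,\ \zeta^2/(4m)\}=\lambda.$$
In case (b), we also have
$$|w(i)-w(j)|\le\zeta\min(2,\pi|i-j|/\ell)\le(|i-j|/n)^\alpha.$$
So this construction defines a prior $\Pi$ on $\mathcal W$.

Let $p_\pm$ be the densities of the observations in block $k$ given $\varepsilon_k=\pm1$. The blocks are independent. The squared Hellinger distance is subadditive over products, and it does not increase on passing from labels to observations. Hence
$$\mathbb E\big(\mathbb E[\varepsilon_k\mid Y]\big)^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le C\ell\zeta^2.$$
For a unit vector $v\perp\mathbf 1$, Jensen's inequality now gives
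$$v^\top\Gamma(Gf,\Pi)v\le n\zeta^2\min(1,C\ell\zeta^2).$$
This is at most $CN_*$ in case (a), and in case (b) when $n\lambda^{1/(2\alpha)}\ge1$. Otherwise it is at most $Cn\lambda^2\le C$.

The bounds on the risk follow from Corollary 5.1. ∎

## Appendix

**Lemma A.1** (Mossel, Oleszkiewicz and Sen, 2013, Corollary 1.11). *On a product of finite probability spaces, let $\mathsf T$ be the Markov operator that independently keeps each coordinate with probability $e^{-t}$ and otherwise resamples it from its own law. If $b<a<1$ and $t\ge\ln((1-b)/(1-a))$, then*
$$\|\mathsf TF\|_b\ge\|F\|_a$$
*for every positive function $F$, where $\|F\|_a=(\mathbb EF^a)^{1/a}$.*

For $a>0$ and $b\neq0$, the inequality extends to nonnegative $F$ by continuity.

**Lemma A.2** (Fan, 1953). *Let $\mathcal A$ be a compact convex subset of a Euclidean space, and let $\mathcal P$ be a convex set. If $\Phi(A,\Pi)$ is continuous and concave in $A$ and affine in $\Pi$, then*
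$$\max_{A\in\mathcal A}\inf_{\Pi\in\mathcal P}\Phi(A,\Pi)=\inf_{\Pi\in\mathcal P}\max_{A\in\mathcal A}\Phi(A,\Pi).$$

## References

Abbaszadeh, M., Chesneau, C. and Doosti, H. (2012). Nonparametric estimation of a density under bias and multiplicative censoring via wavelet methods. *Statist. Probab. Lett.* **82** 932–941.

Abraham, K., Gassiat, E. and Naulet, Z. (2023). Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics* **14** 57–67.

Chaubey, Y. P., Chesneau, C. and Doosti, H. (2015). Adaptive wavelet estimation of a density from mixtures under multiplicative censoring. *Statistics* **49** 638–659.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

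De Castro, Y., Gassiat, E. and Lacour, C. (2016). Minimax adaptive estimation of nonparametric hidden Markov models. *J. Mach. Learn. Res.* **17**. arXiv:1501.04787.

Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *Adv. Neural Inf. Process. Syst.* **16**.

Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* **31** 201–224.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications.* Springer, New York.

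Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quant. Econ.* **5** 123–144.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Katz-Samuels, J., Blanchard, G. and Scott, C. (2019). Decontamination of mutual contamination models. *J. Mach. Learn. Res.* **20**.

Lehéricy, L. (2018). State-by-state minimax adaptive estimation for nonparametric hidden Markov models. *J. Mach. Learn. Res.* **19**. arXiv:1706.08277.

Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2** 103–163.

Maiboroda, R. E. (1996). Estimation of the distributions of the components of mixtures having varying concentrations. *Ukrainian Math. J.* **48** 618–622.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23** 1062–1097. arXiv:1108.1210.

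Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. arXiv:2202.07707.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76** 751–761.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.
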